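# Spot-Checked CPI-Knockoffs: Exact False Discovery Rate Control for Black-Box Models at Vanishing Extra Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional permutation importance (CPI) scores a covariate by the increase in loss caused by resampling it given the others. Theorem 4.7 of Reyero Lobo (2024) states that the knockoff threshold, applied to these scores, controls the false discovery rate (FDR) under a sign-flip assumption on the fitted model. We show that this fails even for a linear model. We then obtain exact finite-sample control for every model and every covariate law, given one-column conditional samplers. The only addition is a check on a few randomly chosen discoveries. Their number does not depend on the dimension $p$, and the whole procedure can be run with $(1+o(1))p$ model evaluations.

We also prove that the check costs asymptotically no power. Let $\kappa$ be the largest eigenvalue of the correlation matrix of the prediction differences. Under tail and alignment conditions, the procedure keeps every discovery of the uncorrected threshold at level $(1-o(1))q$, once there are at least $\kappa\,\mathrm{polylog}(np)$ of them. This size requirement is optimal up to the logarithmic factor, and no rule based on the CPI scores alone has both guarantees.

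**Keywords:** conditional permutation importance, knockoffs, false discovery rate, black-box models, acceptance sampling.

**Notations.** $X^j$ is the $j$-th of $p$ covariates and $X^{-j}$ collects the others. Replacing $X^j$ by a resampled value $\widetilde X^j$ gives $\widetilde X^{(j)}$. Bold letters denote samples of $n$ rows. For a vector $w$ and $t>0$, put $N^\pm(w,t)=\#\{k:\pm w_k\ge t\}$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. The standard normal upper tail is $\bar\Phi$.

## 1 Introduction

Model-X knockoffs control the FDR, but they need a jointly exchangeable copy of all covariates and an antisymmetric statistic (Candès et al., 2018). The CPI-Knockoffs of Reyero Lobo (2024), hereafter [RL], aim to avoid both requirements. Each covariate is resampled separately, one trained model is evaluated $p+1$ times, and the knockoff threshold is applied to the loss differences.

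### 1.1 Motivation

We want a procedure of this kind with three properties.

**Exact control:** The FDR should be at most $q$ for every sample size and every trained model. Theorem 3.4 gives this without the sign-flip assumption of [RL].

**Low cost:** The method should remain parallel and use about $p$ evaluations. Theorem 3.4 shows that two parallel rounds suffice, and that the second can be made negligible.

**Power:** The discoveries of the uncorrected threshold should be kept. Theorem 4.5 proves this without assuming linearity, Gaussian covariates or consistency of the model. Proposition 4.6 gives lower bounds.

### 1.2 Setting

The model $f=\widehat m$ is trained on separate data and treated as fixed. The test sample $(\mathbf X,\mathbf y)$ has $n$ i.i.d. rows $(x_i,y_i)$. The null set is $\mathcal H_0=\{j:y\perp\!\!\!\perp X^j\mid X^{-j}\}$. We write $\mathrm{FDP}(S)=|S\cap\mathcal H_0|/(|S|\vee1)$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

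Column $k$ is resampled as $\widetilde{\mathbf X}^k=\phi_k(\mathbf X,\xi_k)$. The seeds $\xi_k$ are independent of each other and of the data.

**Assumption A (One-column exchangeability).** For each $j\in\mathcal H_0$, the law of $(\mathbf X^j,\widetilde{\mathbf X}^j,\mathbf X^{-j},\mathbf y)$ is unchanged when its first two entries are exchanged.

This holds for every covariate law with the *exact sampler*, which draws each row independently from the law of $X^k$ given $X^{-k}$. Under Assumption 3 of [RL] (independent additive residuals), it also holds for a uniform permutation of the true residuals, because these are i.i.d. given $(\mathbf X^{-j},\mathbf y)$.

The CPI statistic is
$$W_k=\sum_{i=1}^n d_{ik},\qquad d_{ik}=\big(y_i-f(\widetilde x_i^{(k)})\big)^2-\big(y_i-f(x_i)\big)^2 .$$
For $n=1$ this is Definition 4.5 of [RL]. For larger $n$ it is, up to scale, the average used in the experiments there. With $\Delta_k=f(X)-f(\widetilde X^{(k)})$, one row contributes
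$$d_k=\Delta_k\big(2y-2f(X)+\Delta_k\big).\tag{1}$$

For $a\in(0,1)$, let $T_a$ be the smallest nonzero value $t=|W_k|$ such that
$$1+N^-(W,t)\le a\,N^+(W,t),\tag{2}$$
with $\min\emptyset=\infty$. Put $S_a=\{k:W_k\ge T_a\}$. CPI-Knockoffs returns $S_q$. The sets $S_a$ increase with $a$, and every $t>0$ satisfying (2) has $N^+(W,t)\le|S_a|$.

## 2 Related work

### 2.1 Loss differences with a knockoff threshold

Loss differences of this type were studied by Watson and Wright (2021) and Chamma et al. (2023). Reyero Lobo et al. (2026) note that they lack the antisymmetry required of knockoff statistics, and propose Semi-knockoffs. Their finite-sample FDR theorem assumes that $\mathbb E[X^j\mid X^{-j},y]$ is known, and this function depends on the unknown law of the response. Wen et al. (2026) obtain asymptotic control for another black-box importance measure.

### 2.2 Dependent signs

Zhang (2026) shows that the threshold (2) can fail badly for general marginally symmetric scores. His repairs require information on the joint law of the null signs. Our negative results use his common-factor mechanism and show that it occurs for actual CPI statistics. Li and Candès (2021) bound the FDR of a related sequential test, with an inflation that depends on the dependence.

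### 2.3 Exact corrections

The correction of Benjamini and Yekutieli (2001) applies to holdout randomization p-values (Tansey et al., 2022), but divides the level by about $\log p$. Exact knockoffs can be forced to lie very close to the original covariates; see Li and Fithian (2021) and Example A.1.

The closest exact method is conditional calibration (Fithian and Lei, 2022; Luo et al., 2022; Lee and Ren, 2024), which Guan et al. (2025) apply to one-at-a-time knockoffs in linear models. For each candidate discovery it computes a conditional expectation involving the whole selection rule, usually by Monte Carlo. With a black box, each draw costs about $p$ evaluations, so $R$ candidates cost $Rp$ times the number of draws. We know of no power guarantee for it with black-box statistics.

Our weights are a version of the knockoff e-values of Ren and Barber (2024), in the leave-one-out form of Barber et al. (2020). Auxiliary computations based on one exchange also appear in Jin and Candès (2023). Inspecting a few items to accept a whole lot is classical (Dodge and Romig, 1929). To our knowledge, exact FDR control from a dimension-free number of partial recomputations is new, as is the power theory of Section 4.

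## 3 First contribution: FDR control without a sign-flip assumption

### 3.1 The threshold alone does not control the FDR

Assumption 4 of [RL] asks that each null $\Delta_j$ keep its law when multiplied by an independent sign. Read coordinate by coordinate, it always holds for the exact sampler. Example 4.6 of [RL] reads it jointly over $j$. Neither reading suffices.

**Proposition 3.1 (Failure of the uncorrected threshold).** *Let $n=1$ and use the exact sampler. Let $X$ be uniform on $\{\pm1\}^p$, and let $y$ be independent of $X$ and uniform on $[-1/2,1/2]$. Assumptions 1 and 3 of [RL] then hold.*

1. *For $f(x)=\sum_jx^j$, the joint form of Assumption 4 holds. Yet $\mathrm{FDR}(S_q)\ge\sqrt q/6$ when $p=2\lceil1/q\rceil$, and $\mathrm{FDR}(S_{0.1})>0.13$ when $p=24$.*
2. *For every $q\in(0,1)$, the supremum of $\mathrm{FDR}(S_q)$ over $p$ and $f$ is $1$.*

*Proof.* All covariates are null, so the FDR is $\mathbb P(S_q\neq\emptyset)$.

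(1) The $\Delta_j=X^j-\widetilde X^j$ are independent and symmetric. On $\{f(X)=0\}$, (1) gives $W_j>0$ whenever $\Delta_j\ne0$. The number of such $j$ is $\mathrm{Bin}(p,1/2)$ and is independent of $X$. Hence
$$\mathrm{FDR}(S_q)\ge\binom p{p/2}2^{-p}\;\mathbb P\big(\mathrm{Bin}(p,1/2)\ge1/q\big).$$
For $p=2k$ with $k=\lceil1/q\rceil\le2/q$, this is at least $1/(4\sqrt k)\ge\sqrt q/6$. For $p=24$ and $q=0.1$, the two factors exceed $0.161$ and $0.846$.

(2) Take $d$ disjoint blocks of sizes $k_1,\dots,k_d$. Let $\chi_b$ be the product of the covariates in block $b$, and set $f=4+\sum_b4^{-b}\chi_b$. The second factor in (1) lies in $[-10,-6]$. Thus block $b$ has $\mathrm{Bin}(k_b,1/2)$ nonzero statistics, all of sign $-\chi_b$ and with magnitude in $[12,20]\cdot4^{-b}$.

Choose the sizes successively so that this number exceeds $(1+k_1+\dots+k_{b-1})/q$ with probability at least $1-2^{-d}/d$. If this happens for every block and some $\chi_b=-1$, then $t=12\cdot4^{-b}$ satisfies (2) at level $q$. So the FDR is at least $1-2^{1-d}$. □

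The proof in [RL] passes from the symmetry of each null $W_j$ to joint sign-flip invariance, and this is the step that fails. By part 2, lowering the level by a fixed amount cannot repair it.

### 3.2 Spot-checked CPI-Knockoffs

Exchanging $\mathbf X^j$ with $\widetilde{\mathbf X}^j$ flips $W_j$, but it also moves the other statistics. We compute this movement instead of assuming that it is absent.

**Definition 3.2 (Exchanged statistic).** Set $W^{[j]}_j=-W_j$. For $k\ne j$, let $W^{[j]}_k$ be the CPI statistic of the data $(\widetilde{\mathbf X}^{(j)},\mathbf y)$ with resampled column $\phi_k(\widetilde{\mathbf X}^{(j)},\xi_k)$.

**Lemma 3.3.** *Under Assumption A, $W^{[j]}\overset d=W$ for every $j\in\mathcal H_0$.*

*Proof.* $W$ is a function of $(\mathbf X^j,\widetilde{\mathbf X}^j,\mathbf X^{-j},\mathbf y,(\xi_k)_{k\ne j})$. The vector $W^{[j]}$ is the same function with the first two arguments exchanged. The last argument is independent of the others. □

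Fix $q\in(0,1)$, $\eta\in(0,1/5)$, $\delta\in[0,\eta q/10]$ and an integer $G\ge1$. Put
$$q_0=(1-2\eta)q,\qquad B=\lceil1/(e\eta q)\rceil .$$
Independently of the data and seeds, draw $\alpha$ uniformly from $[(1-5\eta)q,(1-4\eta)q]$. Also assign each covariate independently and uniformly to one of $G$ groups, and let $I(j)$ be the group containing $j$.

For a vector $w$, let $\tau(w)$ be its smallest nonzero magnitude $t$ such that
$$N^-(w,t)\le(\alpha+4\delta)\big(1+N^+(w,t)\big),\tag{3}$$
and let $K(w)=N^-(w,\tau(w))$. With $0/0=0$, define
$$\omega_j(w)=\frac{\mathbb 1\{w_j\le-\tau(w_{I(j)})\}}{G\,K(w_{I(j)})}.$$
The weights in each group sum to at most $1/G$, so $\sum_j\omega_j(w)\le1$ for every $w$.

Very strong signals will be accepted directly, using any valid null p-values $P_j$. The choice $P_j=1$ is always allowed. For the exact sampler, the null $d_{ij}$ are independent and symmetric across rows. By Hoeffding's inequality we may then take
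$$P_j=1\wedge2\exp\Big(-\frac{W_j^2}{2\sum_id_{ij}^2}\Big).\tag{4}$$

> **Algorithm 1 (Spot-checked CPI-Knockoffs).**
> 1. Compute $W$, $S=S_\alpha$ and $S^\star=\{j:P_j\le\eta q/p\}$.
> 2. If $S\neq\emptyset$, draw $B$ indices independently and uniformly from $S$.
> 3. An index $j\in S$ *passes* if $j\in S^\star$ or $q_0|S|\,\omega_j(W^{[j]})\ge1$. Check the drawn indices only.
> 4. Return $\widehat S=S\cup S^\star$ if they all pass, and $\widehat S=S^\star$ otherwise.

An *evaluation* means one application of $f$ to $n$ rows.

**Theorem 3.4 (Exact FDR control).** *Under Assumption A, for all $n$, $p$ and $f$,*
$$\mathrm{FDR}(\widehat S)\le q .$$
*The algorithm uses two parallel rounds of evaluations. Their total number is at most $(B+1)(p+1)$, and its expectation is at most $p+1+B(p-1)/G$.*

*Proof.* The probability that $S^\star$ contains a null is at most $\eta q$. Let $u$ be the fraction of $S$ that would fail if checked, with $u=0$ when $S=\emptyset$. Let $E$ be the event that all drawn indices pass.

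Suppose that $S^\star$ contains no null. Each null in $S$ then either fails or satisfies $1/|S|\le q_0\,\omega_j(W^{[j]})$. Therefore
$$\mathrm{FDP}(\widehat S)\le u\,\mathbb 1_E+q_0\sum_{j\in\mathcal H_0}\omega_j(W^{[j]}).\tag{5}$$
Given everything except the $B$ draws, the first term has expectation $u(1-u)^B\le1/(eB)\le\eta q$. For the second term, condition on $\alpha$ and the groups, and apply Lemma 3.3 to each summand separately:
$$\sum_{j\in\mathcal H_0}\mathbb E\,\omega_j(W^{[j]})=\mathbb E\sum_{j\in\mathcal H_0}\omega_j(W)\le1 .$$
Thus $\mathrm{FDR}(\widehat S)\le\eta q+\eta q+q_0=q$.

Step 1 takes $p+1$ evaluations. Checking $j$ needs only the coordinates of $W^{[j]}$ in $I(j)$, which takes $|I(j)|-1$ more. The drawn indices are independent of the groups, so this number has mean $(p-1)/G$. □

The proof does not use the form of the loss. Moreover, the check is harmless when the knockoff flip-sign property does hold. Suppose that $W^{[j]}$ is $W$ with only its $j$-th sign flipped, and take $G=1$ and $\delta=0$. For $j\in S$ and $t\le W_j$, condition (3) for $W^{[j]}$ is condition (2) for $W$. So $\tau=T_\alpha$ and $K\le\alpha|S|$, and every index passes.

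### 3.3 Estimated samplers

In practice, each conditional density $p_j$ is replaced by an estimate $\widehat p_j$ fitted on separate data. Assume that both are positive. Following Barber et al. (2020), put
$$\widehat{\mathrm{KL}}_j=\sum_i\log\frac{p_j(x_i^j\mid x_i^{-j})\,\widehat p_j(\widetilde x_i^j\mid x_i^{-j})}{\widehat p_j(x_i^j\mid x_i^{-j})\,p_j(\widetilde x_i^j\mid x_i^{-j})}.$$
Their robustness bound carries over, even if the $\widehat p_j$ are not the conditionals of any joint law.

**Proposition 3.5 (Robustness).** *Run Algorithm 1 with rows sampled from the $\widehat p_j$ and with $P_j=1$. For every $\gamma\ge0$,*
$$\mathbb E\,\frac{\#\{j\in\widehat S\cap\mathcal H_0:\widehat{\mathrm{KL}}_j\le\gamma\}}{|\widehat S|\vee1}\le e^\gamma q .$$

*Proof.* For null $j$, given $(\mathbf X^{-j},\mathbf y)$, the ratio of the density of $(\mathbf X^j,\widetilde{\mathbf X}^j)$ to that of the exchanged pair is $\exp(\widehat{\mathrm{KL}}_j)$. The argument of Lemma 3.3 therefore gives
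$$\mathbb E\big[\omega_j(W^{[j]})\mathbb 1\{\widehat{\mathrm{KL}}_j\le\gamma\}\big]\le e^\gamma\,\mathbb E\,\omega_j(W).$$
Inserting these indicators in (5) yields the bound $\eta q+e^\gamma q_0$. □

## 4 Second contribution: the check keeps the discoveries

### 4.1 Framework

We now use the exact sampler and the p-values (4). Let $s_k^2=\mathbb E\Delta_k^2$. Covariates with $s_k=0$ have zero statistics almost surely, before and after any exchange, so we ignore them. Define
$$\kappa=\lambda_{\max}\big(\mathrm{Corr}((\Delta_k)_k)\big)\ge1 .$$
This number depends only on $f$ and the law of $X$. Joint sign-flip invariance of all the $\Delta_k$ would force $\kappa=1$, whereas we allow $\kappa$ to grow.

**Assumption B.** We have $y=m(X)+\epsilon$, where $\epsilon$ is centered, independent of $X$, and has variance $\sigma^2>0$. Put $D_k=m(X)-m(\widetilde X^{(k)})$, so that $\mathbb ED_k^2=\psi_{\rm CPI}(k)$ is the population importance of [RL]. For some $M\ge1$:

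1. The $\psi_2$-norms of $\epsilon$, $m(X)$ and $f(X)$ are at most $M\sigma$, and $\|\Delta_k\|_{\psi_2}\le Ms_k$ for all $k$.
2. For each $k$, either $n\,\psi_{\rm CPI}(k)\le M\sigma^2\log(np)$ or $|\mathrm{Corr}(\Delta_k,D_k)|\ge1/M$.

The second condition concerns only strong signals that the model uses. It is automatic when $m$ and $f$ are linear (Appendix A).

Let $n,p\ge2$, $\ell=\log(np)$ and $\delta>0$. For a large enough constant $C_0=C_0(M)$, we define $r$ and require $n$ to satisfy
$$r=C_0(\kappa+G)\,\ell^5\delta^{-4},\qquad n\ge C_0\,\ell^{11}\delta^{-6}.\tag{6}$$
Assumption B and (6) are in force in Sections 4.2 and 4.3.

**Conventions for the proofs.** Rescale so that $\sigma=1$. Constants $C$ depend only on $M$. Put $\theta=c\delta$ and $h=\theta/\sqrt\ell$, where $c=c(M)$ is small. Choosing $C_0$ after $c$ gives
$$r\ge\Lambda(\kappa+G)\ell^5\theta^{-4},\qquad n\ge\Lambda\ell^{11}\theta^{-6},\tag{7}$$
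with $\Lambda=\Lambda(M)$ as large as needed. Write $x\approx x'$ when $|\log(x/x')|\le C\theta$. Call an event *negligible* if its probability is at most $C(np)^{-10}$. Set
$$V_{ik}=d_{ik}/s_k,\qquad Z_k=n^{-1/2}\sum_iV_{ik}=W_k/(\sqrt n\,s_k).$$

We use three standard facts.

- If $\|\zeta\|_{\psi_2}\le C$, then splitting at $\zeta^2=C\ell$ and applying Cauchy–Schwarz gives, for any $g$,
$$\mathbb E[\zeta^2g^2]\le C\ell\,\mathbb Eg^2+(np)^{-2}\|g\|_4^2.\tag{8}$$
- If the $\zeta_i$ are i.i.d. with $\|\zeta_i\|_{\psi_1}\le C$, then truncation at $C\ell$ and Bernstein's inequality give, outside a negligible event,
$$\Big|n^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\le C\Big(\sqrt{\ell\,\mathbb E\zeta_1^2}+\ell^2/\sqrt n\Big).\tag{9}$$
- If these $\zeta_i$ are also standardized, Cramér's theorem gives
$$\mathbb P\Big(n^{-1/2}\sum_i\zeta_i\ge x\Big)=\bar\Phi(x)\Big(1+O\big((1+x_+^3)/\sqrt n\big)\Big),\qquad x\le n^{1/6}/C,\tag{10}$$
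with constants depending only on the $\psi_1$ bound (Chen et al., 2013, eq. (1.1)). For $x\le0$ this is the Berry–Esseen bound.

### 4.2 Concentration of the tail counts

**Lemma 4.1 (One row).** *A row $V$ satisfies $\|V_k\|_{\psi_1}\le C$ and $\mathrm{Var}(V_k)\ge4$. For every unit vector $u$, $\mathbb E(u^\top V)^2\le C\kappa\ell$.*

*Proof.* By (1), $V_k$ is a product of two sub-Gaussian variables. It is also $2\epsilon\Delta_k/s_k$ plus a function of the original and resampled covariates, and these two terms are uncorrelated. This proves the first two claims.

The $V_k$ are independent given $(X,y)$, so $\mathbb E\,\mathrm{Var}(u^\top V\mid X,y)\le C$. The conditional mean of $u^\top V$ is $2(y-f(X))g+\sum_ku_kv_k$, where
$$g=\mathbb E\Big[\sum_ku_k\Delta_k/s_k\,\Big|\,X\Big],\qquad v_k=\mathbb E[\Delta_k^2\mid X]/s_k .$$
The $\Delta_k$ are centered, so $\mathbb Eg^2\le\kappa$. Also $\|g\|_4\le C\sqrt p$. By (8), the first part of the conditional mean has second moment at most $C\kappa\ell$.

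The second part has second moment at most $\sum_k\mathbb Ev_k^2\le C\sum_ks_k^2$. Exchangeability gives $s_k^2=2\mathbb E[f(X)\Delta_k]$. Summing and applying Cauchy–Schwarz gives $\sum_ks_k^2\le C(\kappa\sum_ks_k^2)^{1/2}$, so $\sum_ks_k^2\le C\kappa$. □

The checked indices depend on the data, so we need failure probabilities small enough for a union bound over all $j$. We obtain them by smoothing the logarithm of a count. The derivative bounds resemble those for the smooth maximum in Chernozhukov et al. (2013).

**Lemma 4.2 (Tail counts).** *Fix a set $A$ of covariates. For $t>0$ and $v\in\{-1,0,1\}$, let*
$$\mathcal N^\pm_v(t)=r+\#\{k\in A:\pm Z_k\ge t/(\sqrt n\,s_k)+vh\}.$$
*There are deterministic functions $F^\pm$ such that, with probability at least $1-C(np)^{-9}$, we have $\mathcal N_v^\pm(t)\approx F^\pm(t)$ for all $t$, all $v$ and both signs. If every $Z_k$ with $k\in A$ is symmetric, then $F^+=F^-$.*

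*Proof.* We treat the sign $+$; the other follows by replacing $Z$ with $-Z$. Let $\varphi(x)=1/(1+e^{-x})$ and $\lambda=2\ell/h$. For $b\in\mathbb R^A$, define
$$\mathcal N(b)=r+\#\{k\in A:Z_k\ge b_k\},\qquad H_b(z)=r+\sum_{k\in A}\varphi\big(\lambda(z_k-b_k)\big).$$
Scalars are added to $b$ coordinatewise. Since $p\,\varphi(-2\ell)\le\theta$,
$$\mathcal N(b+h)-\theta\le H_b(Z)\le\mathcal N(b-h)+\theta.\tag{11}$$

*Step 1: small shifts.* Let $\widehat Z_k$ be $Z_k$ standardized. Shifting $b_k$ by $h$ shifts the standardized threshold $x$ by at most $h$. For $x\le3\sqrt\ell$, the relative error in (10) is at most $\theta$, and the Gaussian hazard rate is at most $1+x_+$. Hence
$$\mathbb P(\widehat Z_k\ge x-h)\le e^{C\theta}\,\mathbb P(\widehat Z_k\ge x).$$
For $x>3\sqrt\ell$, the left side is at most $2\bar\Phi(2\sqrt\ell)\le\theta/p$. Summing over $k$ gives $\mathbb E\mathcal N(b-h)\approx\mathbb E\mathcal N(b)$ for every $b$. By (11), also $\mathbb EH_{b-h}(Z)\approx\mathbb EH_b(Z)$.

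*Step 2: concentration for fixed $b$.* Let $\Psi=\log H_b$. From $|\varphi'|,|\varphi''|\le\varphi\le1$ we get
$$\|\nabla\Psi\|_1\le\lambda,\qquad\|\nabla\Psi\|_2^2\le\lambda^2/r,\qquad\sum_{k,l}|\partial_{kl}\Psi|\le2\lambda^2 .$$
Let $\bar V_i=V_i\mathbb 1\{\|V_i\|_\infty\le L\}$ and $\bar Z=n^{-1/2}\sum_i\bar V_i$. With $L=C\ell$, the event $\bar Z\ne Z$ is negligible.

Let $\bar Z_{-i}$ omit row $i$, and put $Y_i=\Psi(\bar Z)-\Psi(\bar Z_{-i})$. Then
$$|Y_i|\le\frac{\lambda L}{\sqrt n},\qquad\Big|Y_i-\frac{\nabla\Psi(\bar Z_{-i})^\top\bar V_i}{\sqrt n}\Big|\le\frac{\lambda^2L^2}n .$$
Write $\mathbb E_i$ for expectation given the first $i$ rows. The Doob martingale of $\Psi(\bar Z)$ has increments $\mathbb E_iY_i-\mathbb E_{i-1}Y_i$, bounded by $b_0=2\lambda L/\sqrt n$. Row $i$ is independent of all other rows, and truncation does not increase $\mathbb E(u^\top V_i)^2$. By Lemma 4.1 and (7), the predictable variation is at most
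$$\sum_i\mathbb E_{i-1}Y_i^2\le v_0:=C\Big(\frac{\kappa\ell\lambda^2}r+\frac{\lambda^4L^4}n\Big)\le\frac{C\theta^2}{\Lambda\ell}.$$
Also $b_0\theta\le C\theta^2/(\sqrt\Lambda\,\ell)$. The inequality of Freedman (1975) gives
$$\mathbb P\big(|\Psi(\bar Z)-\mathbb E\Psi(\bar Z)|>\theta\big)\le2\exp\Big(-\frac{\theta^2}{2(v_0+b_0\theta)}\Big),$$
which is negligible for large $\Lambda$. Since $r\le H_b\le r+p$, negligible events contribute at most $\theta r$ to $\mathbb EH_b(Z)$. Hence $H_b(Z)\approx\mathbb EH_b(Z)$ outside a negligible event.

*Step 3: all thresholds.* Put $b_k(t)=t/(\sqrt n\,s_k)$ and $F^+(t)=\mathbb EH_{b(t)}(Z)$. This depends only on the marginal laws, which gives the last claim of the lemma. By (11),
$$H_{b(t)+2h}(Z)-\theta\le\mathcal N^+_v(t)\le H_{b(t)-2h}(Z)+\theta .$$
Steps 1 and 2 now give $\mathcal N_v^+(t)\approx F^+(t)$ for each fixed $t\ge0$, outside a negligible event.

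The function $F^+$ is continuous and decreases from at most $r+p$ to $r$. Choose a grid from $0$ to $\infty$ along which $\log F^+$ drops by at most $\theta$ at each step. At most $n$ finite points are needed, and at $\infty$ all the counts equal $r$. A union bound and monotonicity complete the proof. □

### 4.3 The effect of one exchange

Call $j$ *stable* if, for all $t>0$ and both signs,
$$\big|G\,N^\pm(W^{[j]}_{I(j)},t)-N^\pm(W,t)\big|\le\delta\,\big(N^\pm(W,t)+r\big).\tag{12}$$

**Lemma 4.3 (Stability).** *With probability at least $1-C(np)^{-8}$, every covariate is stable or belongs to $S^\star$.*

*Proof.* Exchangeability gives $\mathbb Ed_j=2\mathbb E[m(X)\Delta_j]=\mathbb E[D_j\Delta_j]$. Thus
$$\mathbb EZ_j=\mathrm{Corr}(\Delta_j,D_j)\sqrt{n\,\psi_{\rm CPI}(j)},$$
read as $0$ when $D_j=0$. Fix a large constant $C_1=C_1(M)$.

*Case 1: $|\mathbb EZ_j|\ge C_1\sqrt\ell$.* Outside a negligible event, (9) gives $|Z_j|\ge C_1\sqrt\ell/2$. Truncation at $C\ell$ and Hoeffding's inequality likewise give $\sum_iV_{ij}^2\le Cn$. For large $C_1$, it follows that $P_j\le2e^{-2\ell}\le\eta q/p$, because $n\ge1/\delta$. So $j\in S^\star$.

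*Case 2: $|\mathbb EZ_j|<C_1\sqrt\ell$.* Assumption B gives $\mathbb ED_j^2\le C\ell/n$. Write $\mathbf X'=\widetilde{\mathbf X}^{(j)}$ and introduce the auxiliary responses $y_i^*=m(x'_i)+\epsilon_i$. Let $W^*$ be $W^{[j]}$ computed with $\mathbf y^*$ in place of $\mathbf y$. The pair $(\mathbf X,\mathbf X')$ is exchangeable and independent of the noise and the other seeds. Hence $W^*\overset d=W$, whether or not $j$ is null.

Let $\Delta'_{ik}$ be the prediction differences at $\mathbf X'$. For $k\ne j$, (1) gives
$$U_k:=\frac{W_k^{[j]}-W_k^*}{\sqrt n\,s_k}=\frac2{\sqrt n}\sum_iD_{ij}\,\frac{\Delta'_{ik}}{s_k}.$$
The Gram matrix of the variables $\Delta'_k/s_k$ has norm at most $\kappa$, so
$$\sum_{k\ne j}(\mathbb EU_k)^2\le4n\kappa\,\mathbb ED_j^2\le C\kappa\ell .$$
Thus $|\mathbb EU_k|\le h/2$ for all but $C\kappa\ell/h^2\le\theta r-1$ indices. By (8), $\mathbb E(D_j\Delta_k'/s_k)^2\le C\ell^2/n$. Then (9) gives $|U_k-\mathbb EU_k|\le C\ell^2/\sqrt n\le h/2$ outside a negligible event.

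So $|U_k|\le h$ except for at most $\theta r$ indices, counting $j$ itself. Apply Lemma 4.2 to $W^*$ with $v=\pm1$, and to $W$ with $v=0$. For all $t>0$,
$$r+N^\pm(W^{[j]},t)\approx F^\pm(t)\approx r+N^\pm(W,t).$$

It remains to pass to the group of $j$. Given the data and seeds, there are at most $2(p+1)$ distinct sets $A=\{k:\pm W_k^{[j]}\ge t\}$. For each of them, Bernstein's inequality for the group labels gives, outside a negligible event,
$$\big|G|A\cap I(j)|-|A|\big|\le C\big(\sqrt{G|A|\ell}+G\ell\big)\le\theta(|A|+r).$$
For small $c$, the last two displays imply (12). A union bound over $j$, $k$ and these sets gives the stated probability. □

**Lemma 4.4 (Stable indices pass).** *If $|S_\alpha|\ge r$ and $|S_{\alpha+10\delta}|\le(1+\eta)|S_\alpha|$, then every stable $j\in S_\alpha$ passes.*

*Proof.* Write $R=|S_\alpha|$, $w=W^{[j]}_{I(j)}$, $\tau=\tau(w)$ and $K=K(w)$. We must show that $\tau\le W_j$ and $GK\le q_0R$. Note that $1\le G\le\delta r$ and $\alpha+10\delta\le(1-3\eta)q$.

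By (2) and (12),
$$GN^-(w,T_\alpha)\le(\alpha+2\delta)R,\qquad GN^+(w,T_\alpha)\ge(1-2\delta)R .$$
So $T_\alpha$ satisfies (3). The smallest magnitude of $w$ that is at least $T_\alpha$ has the same counts, and it is at most $|w_j|=W_j$. Hence $\tau\le W_j$.

If $\tau\ge T_\alpha$, then $GK\le(\alpha+2\delta)R\le q_0R$. Otherwise $R'=N^+(W,\tau)\ge R\ge r$. By (3) and (12),
$$GK\le(\alpha+4\delta)(1+3\delta)R'\le(\alpha+7\delta)R' .$$
Using (12) again gives $(1-\delta)N^-(W,\tau)\le GK+\delta r\le(\alpha+8\delta)R'$, so $N^-(W,\tau)\le(\alpha+9\delta)R'$. As $1\le\delta R'$, the value $\tau$ satisfies (2) at level $\alpha+10\delta$. Therefore $R'\le(1+\eta)R$, and
$$GK\le(1-3\eta)(1+\eta)qR\le q_0R .\qquad\square$$

### 4.4 Power guarantee

**Theorem 4.5 (Discoveries are kept).** *Assume B and (6), and put $q'=(1-5\eta)q$.*

1. *Algorithm 1 satisfies*
$$\mathbb P\big(|S_{q'}|\ge r\ \text{ and }\ S_{q'}\not\subseteq\widehat S\big)\le\frac{20\,\delta\log p}{\eta^2q}+\frac1{np}.$$
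2. *With probability at least $1-1/(np)$, every level $a$ with $|S_a|\ge r$ has $\mathrm{FDP}(S_a)\le a+2\delta$.*

*Proof.* (1) Given $W$, the function $g(a)=\log(1\vee|S_a|)$ is nondecreasing with values in $[0,\log p]$. Since $\alpha$ is uniform on an interval of length $\eta q$,
$$\mathbb E\big[g(\alpha+10\delta)-g(\alpha)\mid W\big]\le\frac{10\,\delta\log p}{\eta q}.$$
By Markov's inequality, this increment exceeds $\log(1+\eta)\ge\eta/2$ with probability at most $20\delta\log p/(\eta^2q)$.

Suppose that it does not, that $|S_{q'}|\ge r$, and that the event of Lemma 4.3 holds. By Lemma 4.4, every member of $S_\alpha$ passes. Hence $\widehat S\supseteq S_\alpha\supseteq S_{q'}$.

(2) Apply Lemma 4.2 with $A=\mathcal H_0$. Null statistics are marginally symmetric, so $F^+=F^-$. For small $c$, the null counts therefore satisfy $r+N_0^+(t)\le(1+\delta)(r+N_0^-(t))$ for all $t>0$. At $t=T_a$ we have $N_0^-\le a|S_a|$, which gives $N_0^+\le(a+2\delta)|S_a|$. □

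To combine the two theorems, fix $q$ and $M$, and let $n\to\infty$ with $n\ge\ell^{18}$. Choose
$$\eta=1/\log\ell,\qquad\delta=1/(\ell\log^3\ell),\qquad G=\lceil\log^2\ell\rceil .$$
For large $n$, Algorithm 1 then has the three properties of Section 1.1:

- Its FDR is at most $q$, whether or not Assumption B holds.
- Its expected number of evaluations is $(1+o(1))(p+1)$.
- Under Assumption B, with probability tending to one, it contains $S_{(1-5\eta)q}$ whenever that set has at least $\kappa\ell^{10}$ elements.

Part 2 of Theorem 4.5 also identifies a regime in which the uncorrected rule of [RL] is approximately valid.

### 4.5 Lower bounds

**Proposition 4.6 (Optimality).** *Fix $q<1/2$ and $a\in(0,1)$, and let $p\to\infty$ with $n=p^3$. Let $\widehat S$ be any procedure with FDR at most $q$ on all problems satisfying Assumption B, for a large enough absolute $M$.*

1. *There are $c>0$ and a sequence of such problems with $\kappa\to\infty$ for which*
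$$\liminf\mathbb P\big(|S_a|\ge c\kappa,\ \widehat S=\emptyset\big)>0 .$$
2. *If $\widehat S$ depends only on $W$, $n$, $p$ and independent randomness, there are $c>0$ and a sequence with $\kappa=1$ for which*
$$\limsup\mathbb P\big(|S_a|\ge cp,\ \widehat S=\emptyset\big)>0 .$$

*Proof.* Let $X$ be uniform on $\{\pm1\}^p$ and $\epsilon\sim\mathcal N(0,1)$. Put $b=1/n$ and $w=W/(b\sqrt{8n})$. Consider two problems.

- *Parity:* $m=0$ and $f=\sqrt2\,b\prod_jx^j$. All covariates are null. Distinct $\Delta_j$ have correlation $1/2$, so $\kappa=(p+1)/2$.
- *Linear, with fixed $\mu>0$:* $m=\mu\sqrt{2/n}\sum_jx^j$ and $f=b\sum_jx^j$. Here $\kappa=1$.

Both satisfy Assumption B for large $p$.

Given the original and resampled covariates, $w$ is Gaussian by (1), with covariance entries $\sum_i\Delta_{ij}\Delta_{ik}/(2nb^2)$. In Frobenius norm, this matrix is within $O_{\mathbb P}(p/\sqrt n)$ of $I+\mathbf 1\mathbf 1^\top$ in the parity problem, and of $I$ in the linear problem.

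The conditional mean is zero in the parity problem, because $f^2$ is constant. In the linear problem each of its coordinates has expectation $\mu$ and variance $O(p/n)$, so it is within $O_{\mathbb P}(p/\sqrt n)$ of $\mu\mathbf 1$. Both target covariances dominate $I$. The Gaussian Kullback–Leibler formula and Pinsker's inequality show that the law of $w$ is within $o(1)$, in total variation, of
$$\mathcal N(0,I+\mathbf 1\mathbf 1^\top)\qquad\text{and}\qquad\mathcal N(\mu\mathbf 1,I),$$
respectively. The first law is the mixture of the second over $\mu\sim\mathcal N(0,1)$.

Given $\mu_0>0$, choose $t>0$ with $\bar\Phi(t+\mu_0)<a\,\bar\Phi(t-\mu_0)$, and put $c=\bar\Phi(t-\mu_0)/2$. By the law of large numbers and monotonicity in $\mu$, the threshold selects at least $cp$ coordinates of $\mathcal N(\mu\mathbf 1,I)$ with probability tending to one, uniformly over $\mu\ge\mu_0$.

(1) Take $\mu_0>0$ with $\bar\Phi(\mu_0)>q$. In the parity problem, $\mathbb P(|S_a|\ge cp)\ge\bar\Phi(\mu_0)-o(1)$. FDR control forces $\mathbb P(\widehat S\ne\emptyset)\le q$, and $\kappa\le p$.

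(2) Let $\pi_p(\mu)$ be the probability of a nonempty output when $w\sim\mathcal N(\mu\mathbf 1,I)$. The parity problem gives $\int\pi_p\,d\Phi\le q+o(1)$. As $q<1/2$, Fatou's lemma provides $\mu>0$ with $\liminf\pi_p(\mu)<1$. The linear problem with this $\mu$ proves the claim. □

By part 1, the size $r$ in Theorem 4.5 cannot be replaced by $o(\kappa)$ for any valid procedure. By part 2, no other way of thresholding the vector $W$ can replace the check.

## 5 Conclusion / Perspectives

### 5.1 Conclusions

The FDR guarantee sought in Theorem 4.7 of [RL] can be obtained with no condition on the trained model and no joint knockoff construction. One exchange per inspected discovery is enough, and the number of inspections does not depend on $p$. Under Assumption B, the relative costs in level and in computation both vanish. The number of discoveries needed for this is optimal up to logarithms.

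### 5.2 Perspectives

Theorem 3.4 applies at every sample size. In contrast, the logarithmic exponents in (6) are large and have not been optimized, so Theorem 4.5 is mainly of asymptotic interest. It covers only the exact sampler and the squared loss, and we have not run simulations. Finally, a failed check reduces the output to $S^\star$. A more gradual fallback would be useful when there are few discoveries.

## A Explicit bounds on κ

**Example A.1 (Gaussian covariates).** Let $X\sim\mathcal N(0,\Omega^{-1})$, $m(x)=\beta^\top x$ and $f(x)=b^\top x$. Suppose that the noise is Gaussian and that $m(X)$ and $f(X)$ have variance $O(\sigma^2)$. Both $\Delta_k$ and $D_k$ are multiples of the Gaussian variable $X^k-\widetilde X^k$. So Assumption B holds, however inaccurate $b$ is.

Put $\Gamma_{jk}=\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. Up to signs, the correlation matrix of the $\Delta_k$ is a principal submatrix of $(I+\Gamma)/2$. Hence
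$$\kappa\le\frac{1+\lambda_{\max}(\Gamma)}2 .$$
For the covariance $\rho^{|j-k|}$ used in [RL], $\Gamma$ is tridiagonal. Then $2I-\Gamma$ is similar to $\Gamma$, so $\kappa\le3/2$ for every $|\rho|<1$.

Now let $\Omega$ be block diagonal, with blocks $(I+\mathbf 1\mathbf 1^\top)/2$ of size $d$. Then $\kappa\le(d+3)/4$ and $\mathbb E(X^k-\widetilde X^k)^2=2$. For any exact knockoff $\check X$, pairwise exchangeability makes the differences $X^k-\check X^k$ uncorrelated. Summing over one block,
$$\sum_k\mathbb E(X^k-\check X^k)^2\le4\,\mathrm{Var}\Big(\sum_kX^k\Big)=\frac{8d}{d+1}.$$
Exact knockoffs thus move a covariate by at most $8/d$ in mean square, on average over the block. Algorithm 1 keeps the full value $2$ and still controls the FDR exactly.

**Example A.2 (Interactions of bounded order).** Let the covariates be independent, and let $f$ be a sum of functions of at most $d$ covariates each. Ensembles of trees of depth $d$ are of this form. In the Hoeffding decomposition $f=\sum_{|J|\le d}f_J$, we have $s_k^2=2\sum_{J\ni k}\|f_J\|_2^2$, and $\mathbb E[\Delta_j\Delta_k]=\sum_{J\ni j,k}\|f_J\|_2^2$ for $j\ne k$. By Cauchy–Schwarz,
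$$\mathbb E\Big(\sum_ku_k\Delta_k\Big)^2=\frac12\sum_ku_k^2s_k^2+\sum_J\Big(\sum_{k\in J}u_k\Big)^2\|f_J\|_2^2\le\frac{d+1}2\sum_ku_k^2s_k^2 .$$
Hence $\kappa\le(d+1)/2$, whatever the dimension and the number of terms.
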